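# Learning Unions of Regular Patterns from Random Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that exactly learns a union of $k$ erasing regular pattern languages from random positive examples which do not reveal the pattern that produced them. Each pattern has at most $m$ terminal blocks of length $c$, the alphabet $\Sigma$ is arbitrary, and the patterns are mixed with unknown weights. For fixed $k$ the running time is $(m|\Sigma|^c)^{O(\log k)}$, and we prove that $m^{\Omega(\log k)}$ examples are necessary. If one letter does not occur in the patterns, the blocks may have any lengths up to $c$. For equal weights, and for $c=1$ with arbitrary weights, the time is also quasi-polynomial in $k$. We assume that each pattern produces its strings of a given length with equal probability, and that this probability depends on the length in a known way.

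## 1 Introduction

A *pattern* is a string of terminals and variables. Its language, as defined by Angluin [1], consists of the strings obtained by substituting terminal strings for the variables. Shinohara [16] singled out the *regular* patterns, in which no variable is repeated, and admitted empty substitutions. The pattern $x_0\alpha_1x_1\ldots\alpha_mx_m$ then describes the strings that contain the blocks $\alpha_1,\ldots,\alpha_m$ in this order.

A collection of sequences seldom follows just one pattern, and so much of the literature concerns *unions*. Wright [20] showed that unions of a bounded number of pattern languages are learnable in the limit from positive data. Shinohara and Arimura [17] did the same for unbounded unions of regular patterns with bounded blocks. Over sufficiently large alphabets, single hypotheses for bounded unions of regular patterns can be computed efficiently, see Arimura, Shinohara and Otsuki [3] and, for the erasing case, Uemura and Sato [18]. Methods based on minimum description length are studied in [5, 11]. These results give no polynomial bound on the number of random examples after which the hypothesis is correct.

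Such bounds are hard to obtain even for one pattern, since the consistency problem for regular patterns is $\mathcal{NP}$-complete [14]. Case, Jain, Reischuk, Stephan and Zeugmann [6] therefore restricted the distribution. They considered the class $\mathrm{REGPAT}_c$, in which all blocks have length $c$, and distributions that are uniform on each length and decay polynomially in the length. Their learner stops after a number of examples polynomial in $m$ and $|\Sigma|^c$, and with high probability its output is exactly right. They call this *probabilistically exact learning*.

The languages in $\mathrm{REGPAT}_1$ are also known as principal shuffle ideals. They are efficiently learnable under the uniform distribution [2] and under i.i.d. and Markov sources [7]. All of these algorithms concern a single pattern. Mousawi, San Pietro and Zilles [15] recently studied several generators in query models, and showed that three generators already require exponentially many membership queries. We know of no earlier polynomial time exact learner from random positive examples for unions of even two languages from $\mathrm{REGPAT}_1$.

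One must first decide how a union produces examples. Suppose all its strings of one length are equally likely. Over $\{0,1\}$, compare "at least $m$ zeros" with "at least $m$ zeros or at least $3m$ ones". By Hoeffding's inequality these languages differ on a fraction of at most $e^{-m/6}$ of each length, so efficient exact learning is impossible. Every pattern has to contribute a noticeable share of the data. We therefore let each example come from a randomly chosen, undisclosed pattern. That pattern produces a string $\sigma$ of its language with probability proportional to $|\Sigma|^{-|\sigma|}/pol(|\sigma|)$, as in the experiments of [6].

Put $N=m|\Sigma|^c$. Omitting the dependence on the confidence and on the least weight, we prove the following.

- Unions of $k$ languages from $\mathrm{REGPAT}_c$ with unknown weights are probabilistically exactly learnable in time $k^{O(k)}N^{O(\log k)}$, over every alphabet. The same holds for all regular patterns with blocks of length at most $c$ that avoid one designated letter (Theorem 1).
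- The time drops to $(kN)^{O(\log k)}$ if the weights are multiples of a known unit (Theorem 2) or if $c=1$ (Theorem 3). The case $c=1$ covers all shuffle ideals.
- Every learner needs $(m/\log k)^{\Omega(\log k)}$ examples, even for equal weights (Theorem 4).

So the optimal exponent of $m$ is $\Theta(\log k)$. No separation between the patterns is assumed. In one respect we ask for more than [6]: the dependence of the probabilities on the length has to be known, and not merely bounded.

The main tool is a linear operator that deletes from the mixture all patterns except those with a prescribed next block. It can be simulated by editing the examples at random and giving them signed values. Each application loses a polynomial factor in precision, and $\log_2k$ applications isolate some pattern. The remaining difficulty is that the patterns already found disturb the search for the others, and the errors in their weights would multiply from round to round.

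The problem is a form of population recovery. The halving idea and Lemma 4 come from the work of Wigderson and Yehudayoff [19] on that subject. In their setting the coordinates of an example are aligned with those of the hidden string. Without alignment the exponent can be much larger: Ban *et al.* [4] showed that $k$ strings of length $m$ require $m^{\Omega(k)}$ samples from the deletion channel.

## 2 Preliminaries

Let $\Sigma$ be an alphabet with $q\ge2$ letters, and let $\lambda$ be the empty string. For $\sigma\neq\lambda$, let $\sigma^-$ be $\sigma$ without its first letter. The prefix of $\sigma$ of length $t$ is $\sigma_{\le t}$. For a statement $E$, $[E]$ is $1$ if $E$ holds and $0$ otherwise.

**Definition 1.** *A set $B$ of blocks is **admissible** if, for some $c\geq1$,*

(A) *$B=\Sigma^c$, or*

(B) *$B$ consists of all non-empty strings of length at most $c$ over $\Sigma\setminus\{\diamond\}$, where $\diamond\in\Sigma$ is a fixed letter.*

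In both cases $|B|\le q^c$. We fix an ordering of $B$ in which shorter blocks come first.

We identify the pattern $x_0\alpha_1x_1\ldots\alpha_rx_r$ with the sequence $\pi=(\alpha_1,\ldots,\alpha_r)\in B^r$, where $r=0$ is allowed. Prefixes and concatenations of patterns refer to these sequences. The language of $\pi$ is
$$L_\pi=\Sigma^*\alpha_1\Sigma^*\cdots\alpha_r\Sigma^* .$$
Case (A) gives the class $\mathrm{REGPAT}_c$. A language is identified with its characteristic function. Greedy matching gives a deterministic automaton for $L_\pi$ with at most $cr+1$ states.

Following [6], we use the set $X_\rho$ of strings in $L_\rho$ that have no proper prefix in $L_\rho$. This set is prefix-free, every string of $L_{\rho\pi}$ has a prefix in it, and
$$L_{\rho\pi}(\tau\eta)=L_\pi(\eta)\qquad\text{for all }\tau\in X_\rho . \tag{1}$$
Indeed, $L_{\rho\pi}=L_\rho L_\pi$, and in any such factorization of $\tau\eta$ the second factor is a suffix of $\eta$.

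Fix an increasing polynomial $pol$ with positive integer values and $\sum_{\ell\ge0}1/pol(\ell)\le1$. Constants in $O$-notation may depend on $pol$.

**Definition 2.** *A **$(k,m,\varepsilon)$-union** is a non-empty set $P$ of at most $k$ patterns, each having at most $m$ blocks from $B$, together with weights $w_\pi\ge\varepsilon$ for $\pi\in P$. Put $F=\sum_{\pi\in P}w_\pi L_\pi$. A **text** for the union is a sequence of independent examples with*
$$prob(\sigma)=F(\sigma)\,\frac{q^{-|\sigma|}}{pol(|\sigma|)}\qquad(\sigma\in\Sigma^*).$$
*These numbers are required to have sum at most $1$. The remaining probability goes to a pause symbol $\#$.*

Suppose that $\pi$ is chosen with probability $p_\pi$. If a string is then drawn with probability $q^{-|\sigma|}/pol(|\sigma|)$ and replaced by $\#$ unless it lies in $L_\pi$, we get $w_\pi=p_\pi$. If drawing is repeated until a string of $L_\pi$ appears, we get a text without pauses and $w_\pi\ge p_\pi$. The definition covers both sources.

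**Definition 3.** *A learner **probabilistically exactly learns** unions over $B$ if, given $k,m,\varepsilon,\delta$ and a text for any $(k,m,\varepsilon)$-union, it halts and with probability at least $1-\delta$ outputs a description of $\bigcup_{\pi\in P}L_\pi$.*

Our learners output $P$ itself. We assume $k\ge2$, $m\geq 1$ and $\varepsilon\le1$, and we set
$$N=mq^c,\qquad d=\lfloor\log_2k\rfloor,\qquad n=2cN(d+3),\qquad R=8qn,\qquad W=2\,pol(n).$$
For functions $G,H\colon\Sigma^*\to\mathbb R$ let
$$\mathrm{mass}(G)=q^{-n}\sum_{|\sigma|=n}G(\sigma),\qquad
\|G\|=\sum_{|\sigma|\le2n}q^{-|\sigma|}|G(\sigma)|,\qquad
\langle G,H\rangle=\sum_{|\sigma|\le2n}q^{-|\sigma|}G(\sigma)H(\sigma).$$

All estimates rest on Hoeffding's inequality [10]: the average of $O(b^2\nu^{-2}\log(2/\delta))$ independent copies of a random variable with values in $[-b,b]$ is within $\nu$ of its expectation with probability at least $1-\delta$.

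## 3 Main Result

We begin with a quantitative form of Proposition 1 in [6].

**Lemma 1.** *Every pattern $\pi$ with at most $m$ blocks satisfies $\mathrm{mass}(L_\pi)\ge1-\frac1{4k}$. The weights of a $(k,m,\varepsilon)$-union have sum at most $W$.*

*Proof.* Cut a uniformly random string into segments of length $c$. A segment starts with a given block with probability at least $q^{-c}$. So the expected number of segments needed to see the blocks of $\pi$ in order is at most $N$. By Markov's inequality, a random string of length $2cN$ is in $L_\pi$ with probability at least $1/2$. A string of length $n$ consists of $d+3$ such strings, and $2^{-(d+3)}<1/(4k)$. The second statement follows from $\mathrm{mass}(F)/pol(n)\le1$. ∎

Next we define the operators that select patterns. Let $\alpha\in B$. In case (A) put $\gamma=\lambda$ and $Z_\alpha=\Sigma^*\alpha$. In case (B) put $\gamma=\diamond$ and $Z_\alpha=X_\alpha\cup X_\alpha^2\cup\cdots$. In both cases define
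$$(\Pi_\alpha G)(\sigma)=\sum_{\substack{\sigma=\xi\alpha\eta\\ \xi\alpha\in Z_\alpha}}\bigl(G(\alpha\gamma\eta)-G(\alpha^-\gamma\eta)\bigr).$$

**Lemma 2.** *Suppose that the first block of $\pi$, if there is one, is not a proper prefix of $\alpha$. Then $\Pi_\alpha L_\pi=L_\pi$ if this block is $\alpha$, and $\Pi_\alpha L_\pi=0$ otherwise.*

*Proof.* The language $L_\pi$ is closed under prepending letters. So for $\tau\ne\lambda$ the difference $L_\pi(\tau)-L_\pi(\tau^-)$ is $0$ or $1$, and it can be $1$ only if $\pi$ has a first block and this block is a prefix of $\tau$. Take $\tau=\alpha\gamma\eta$. In case (A) such a block equals $\alpha$. In case (B) it avoids $\diamond$, so it is a prefix of $\alpha$ and again equals $\alpha$. Hence all terms vanish unless $\pi=\alpha\pi'$, which we now assume.

In case (A), since $L_\pi(\lambda)=0$, the value $L_\pi(\sigma)$ is the sum of $L_\pi(\tau)-L_\pi(\tau^-)$ over all non-empty suffixes $\tau$ of $\sigma$. Only suffixes starting with $\alpha$ contribute, so this sum is $(\Pi_\alpha L_\pi)(\sigma)$.

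In case (B), no block contains $\diamond$, and $\alpha$ does not occur in $\alpha^-$. Therefore
$$L_\pi(\alpha{\diamond}\eta)=L_{\pi'}(\eta),\qquad L_\pi(\alpha^-{\diamond}\eta)=L_\pi(\eta).$$
Let $\eta_1,\ldots,\eta_r$ be what remains of $\sigma$ after removing its prefixes in $X_\alpha,\ldots,X_\alpha^r$, where $r$ is maximal. If $r=0$, both sides are $0$. Otherwise (1) gives $L_\pi(\sigma)=L_{\pi'}(\eta_1)$ and $L_\pi(\eta_i)=L_{\pi'}(\eta_{i+1})$ for $i<r$, while $L_\pi(\eta_r)=0$. Thus $\sum_i(L_{\pi'}(\eta_i)-L_\pi(\eta_i))=L_\pi(\sigma)$. ∎

The operator can also be applied in the middle of a string. Write $G^\tau(\eta)=G(\tau\eta)$. For a prefix-free set $X$ define
$$(\Pi_{X,\alpha}G)(\tau\sigma)=(\Pi_\alpha G^\tau)(\sigma)\qquad(\tau\in X),$$
and let $\Pi_{X,\alpha}G$ vanish on strings with no prefix in $X$. Under the hypothesis of Lemma 2, equation (1) yields
$$\Pi_{X_\rho,\alpha}L_{\rho\pi}=[\pi\text{ has first block }\alpha]\cdot L_{\rho\pi}. \tag{2}$$

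Let $I$ be the identity. A ***filter*** is a product of at most $d+1$ operators of the form $\Pi_{X,\alpha}$ or $I-\Pi_{X,\alpha}$. Here each $X$ is either $\Sigma^t$ or $X_\rho$ for a pattern $\rho$ with at most $m$ blocks.

The learner cannot evaluate $F$, but it can simulate filters on the examples. A ***sampler*** for $G$ with *range* $\ell$ and *bound* $b$ is a randomized procedure that reads at most one example and returns a string $\sigma$ and a value $u\in[-b,b]$ such that
$$\mathbf E\bigl(u\cdot[\sigma=\tau]\bigr)=q^{-|\tau|}G(\tau)\qquad\text{whenever }|\tau|\le\ell .$$
If $\ell\geq n$, then $u\cdot[|\sigma|=n]$ has expectation $\mathrm{mass}(G)$. From now on let
$$b=(2n+1)\,pol(2n)\,R^{d+1}=(kN)^{O(\log k)}.$$

**Lemma 3.** *Let $T$ be a filter.*

(a) *The function $TF$, and the function $TL_\pi$ for a given pattern $\pi$ with at most $m$ blocks, have samplers with range $n$ and bound $b$ that run in time polynomial in $n$.*

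(b) *Every $G$ satisfies $|\mathrm{mass}(TG)|\le R^{d+1}\|G\|$.*

*Proof.* Suppose $G$ has a sampler with range $\ell\le2n$ and bound $b'$. To sample $\Pi_{X,\alpha}G$, draw $(\sigma,u)$ from it and proceed as follows, returning the value $0$ if a requirement fails.

1. Require $\sigma=\tau\sigma'$ with $\tau\in X$.
2. Toss a fair coin. On heads, require $\sigma'=\alpha\gamma\eta$ and put $g=q^{|\gamma|}$. On tails, require $\sigma'=\alpha^-\gamma\eta$ and put $g=-q^{|\gamma|-1}$.
3. Choose $i\in\{0,\ldots,2n-1\}$ and then $\xi\in\Sigma^i$ uniformly. Require $\xi\alpha\in Z_\alpha$.
4. Return $(\tau\xi\alpha\eta,\;4ngu)$.

Fix a string $\zeta$ with $|\zeta|<\ell$ and a factorization $\zeta=\tau\xi\alpha\eta$ with $\tau\in X$ and $\xi\alpha\in Z_\alpha$. The strings $\tau\alpha\gamma\eta$ and $\tau\alpha^-\gamma\eta$ have length at most $\ell$. So this factorization contributes
$$q^{-|\xi|}\Bigl(q^{|\gamma|}q^{-|\tau\alpha\gamma\eta|}G(\tau\alpha\gamma\eta)-q^{|\gamma|-1}q^{-|\tau\alpha^-\gamma\eta|}G(\tau\alpha^-\gamma\eta)\Bigr)
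=q^{-|\zeta|}\bigl(G^\tau(\alpha\gamma\eta)-G^\tau(\alpha^-\gamma\eta)\bigr)$$
to the expectation at $\zeta$. Summing over the factorizations shows that we have a sampler for $\Pi_{X,\alpha}G$ with range $\ell-1$ and bound $4qnb'$. For $G-\Pi_{X,\alpha}G$, choose one of the two samplers with a fair coin and multiply its value by $2$ or $-2$. Each factor of $T$ thus lowers the range by one and multiplies the bound by at most $R$. Note that $d+1\le n$.

It remains to give initial samplers with range $2n$. For $F$, read an example $\sigma$ and return $(\sigma,pol(|\sigma|))$, using the value $0$ for pauses and for strings longer than $2n$. For $L_\pi$, choose a length in $\{0,\ldots,2n\}$ and a string $\sigma$ of that length uniformly, and return $(\sigma,(2n+1)L_\pi(\sigma))$. This proves (a).

For (b), choose $\sigma\in\Sigma^{\le 2n}$ with probability proportional to $q^{-|\sigma|}|G(\sigma)|$ and return the value $\|G\|$ with the sign of $G(\sigma)$. If $\|G\|=0$, return the value $0$. This sampler need not be efficient. ∎

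The first consequence is that different unions produce noticeably different texts. The rounding in the proof is in the spirit of Frank and Tardos [8].

**Proposition 1.** *Let $H=\sum_ia_iL_{\pi_i}$ be a real linear combination for at most $2k$ distinct patterns with at most $m$ blocks each. Then*
$$\|H\|\ge\kappa\max_i|a_i|,\qquad\text{where }\kappa=\tfrac14(4k)^{-2k}R^{-(d+1)}.$$

*Proof.* We may assume $\max_i|a_i|=1$. By Dirichlet's theorem on simultaneous approximation, there are integers $1\le Q\le(4k)^{2k}$ and $z_i$ with $|Qa_i-z_i|\le1/(4k)$ for all $i$. Some $z_i$ is non-zero. The function $H'=\sum_iz_iL_{\pi_i}$ takes integer values, and $|QH-H'|\le1/2$ everywhere. Hence $|QH|\ge|H'|/2$ everywhere, and $\|H\|\ge\|H'\|/(2Q)$.

Let $S$ be the set of patterns $\pi_i$ with $z_i\neq0$. If $|S|\ge2$, let $\rho$ be their longest common prefix, and let $\alpha$ be a shortest block that follows $\rho$ in one of them. By (2), $\Pi_{X_\rho,\alpha}$ keeps the terms whose patterns start with $\rho\alpha$ and deletes the others. Both groups are non-empty. So this operator or its complement keeps at least one and at most half of the terms.

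Since $2k<2^{d+2}$, repeating this gives a filter $T$ with $TH'=z_iL_{\pi_i}$ for some $z_i\ne0$. By Lemmas 1 and 3, $1/2\le|\mathrm{mass}(TH')|\le R^{d+1}\|H'\|$. ∎

A filter can always isolate *some* pattern, and our algorithm finds one pattern per round. In round $j$ it has to subtract the contribution of $\pi_1,\ldots,\pi_{j-1}$, whose weights it does not know. Estimating each weight from the previous ones could lose a factor of about $b$ in every round.

Instead, the algorithm keeps a polytope $K$ of possible weight vectors. Whenever $K$ does not settle a decision, it consults an advice string, as a learner in the "knows what it knows" framework [12] would consult its teacher. So little advice is needed that all advice strings can be tried.

**Algorithm *LUP*** (Learner for Unions of Patterns). Put $\theta=\varepsilon/(16kbW)$ and $\nu=\theta^2$.

(1) For each $h\in\{1,\ldots,k\}$ and each advice string of length $k(d+3)$ over the four symbols $\mathsf{empty}_0,\mathsf{empty}_1,\mathsf{split}_0,\mathsf{split}_1$, perform a *run* consisting of Steps (2)–(5). All runs use the same sequence of examples and the same random choices. Afterwards go to Step (6).

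(2) Let $K=[0,W]^h$. Perform rounds $j=1,\ldots,h$. Each round starts in Step (3), with $\rho$ the empty pattern, $T=I$, and $\alpha$ the first block of $B$. After the last round, store $\{\pi_1,\ldots,\pi_h\}$ as a *candidate*.

(3) Let $T_1=\Pi_{X_\rho,\alpha}T$ and $T_0=T-T_1$. For $i=0,1$ use fresh examples to estimate $\mathrm{mass}(T_iF)$ by $y_i$, and $\mathrm{mass}(T_iL_{\pi_l})$ by $a_{il}$ for each $l<j$, all with accuracy $\nu/(1+W)$. Define
$$f_i(v)=y_i-\sum_{l<j}a_{il}v_l\qquad(v\in\mathbb R^h).$$

(4) If some $i$ satisfies $f_i<\varepsilon/2$ on all of $K$, take the least such $i$ and choose side $1-i$. Otherwise read the next advice symbol.

- On $\mathsf{empty}_i$, replace $K$ by $\{v\in K: |f_i(v)|\le2\nu\}$ and choose side $1-i$.
- On $\mathsf{split}_i$, replace $T$ by $T_i$ and choose side $i$.

(5) If side $1$ was chosen, replace $\rho$ by $\rho\alpha$ and reset $\alpha$ to the first block of $B$. If side $0$ was chosen, advance $\alpha$ to the next block of $B$; if there is none, put $\pi_j=\rho$ and end the round. Unless the round has ended, return to Step (3).

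A run is abandoned as soon as it needs more advice than it has, $K$ becomes empty, $\rho$ gets more than $m$ blocks, or one round reads more than $d$ split symbols.

(6) Put $\Delta=(\varepsilon\kappa)^2/(2n+1)$. For each candidate $C$ and $v\in[\varepsilon,W]^C$ write $F_v=\sum_{\pi\in C}v_\pi L_\pi$. Using fresh examples, estimate
$$\Phi(C)=\min_{v\in[\varepsilon,W]^C}\bigl(\langle F_v,F_v\rangle-2\langle F_v,F\rangle\bigr)$$
with accuracy $\Delta/4$. Output a candidate with the least estimate, if there is one, and halt.

`End`

For the analysis, consider the *ideal search* in a non-empty set $S\subseteq P$. It moves through the pairs $(\rho,\alpha)$ as in Step (5). At each pair it divides $S$ into the set $S_1$ of patterns starting with $\rho\alpha$ and the rest $S_0$. If one part is empty, it chooses the other. Otherwise it *splits* and chooses the smaller part, taking $S_0$ in a tie. The chosen part becomes the new $S$.

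At all times, $S$ is non-empty, its patterns start with $\rho$, and none of them continues with a block that precedes $\alpha$ in $B$. Hence the search ends with $S=\{\rho\}$, after at most $d$ splits.

Let $h=|P|$, and let $\pi_j$ be the result of the ideal search in $P\setminus\{\pi_1,\ldots,\pi_{j-1}\}$. Put $w=(w_{\pi_1},\ldots,w_{\pi_h})$. The *truthful run* takes its advice from these searches. It receives $\mathsf{empty}_i$ if $S_i$ is empty, and $\mathsf{split}_i$ if the search splits and chooses $S_i$. For the moment we do not limit its supply of advice.

**Claim 1.** *If all its estimates have the prescribed accuracy, the truthful run follows the ideal searches, always has $w\in K$, and produces the candidate $P$.*

*Proof.* Let $G_j=F-\sum_{l<j}w_{\pi_l}L_{\pi_l}$. We show by induction that, in addition,
$$TG_j=\sum_{\pi\in S}w_\pi L_\pi$$
holds throughout round $j$. This is true when the round starts.

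Every proper prefix of $\alpha$ that lies in $B$ precedes $\alpha$. So (2) applies to all patterns in $S$, and $T_iG_j=\sum_{\pi\in S_i}w_\pi L_\pi$. The weights have sum at most $W$, hence $|f_i(w)-\mathrm{mass}(T_iG_j)|\le\nu$. By Lemma 1,
$$|f_i(w)|\le\nu\ \text{ if }S_i=\emptyset,\qquad f_i(w)\ge\tfrac34\varepsilon-\nu\ge\tfrac12\varepsilon\ \text{ if }S_i\ne\emptyset. \tag{3}$$

If $f_i<\varepsilon/2$ on $K$, then $S_i$ is empty, because $w\in K$. In this case, and also on $\mathsf{empty}_i$, the run chooses the correct side, and neither $S$ nor $T$ changes. By (3), a new constraint on $K$ is satisfied by $w$. On $\mathsf{split}_i$, the pair $S,T$ is replaced by $S_i,T_i$, which preserves the invariant. ∎

**Claim 2.** *Under the same assumption, the truthful run reads at most $k(d+3)$ advice symbols.*

*Proof.* It reads at most $kd$ split symbols. We bound the others by following the volume of $K$.

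The estimates $a_{il}$ are averages of values in $[-b,b]$. By (3), every constraint imposed on $K$ is therefore satisfied by all $v$ with $\|v-w\|_\infty\le\nu/(kb)$. So at all times
$$\frac{\mathrm{vol}(K)}{W^h}\ge\Bigl(\frac{\nu}{kbW}\Bigr)^h\ge\theta^{3h}.$$

Suppose the run reads $\mathsf{empty}_i$. Then $f_i\ge\varepsilon/2$ somewhere on $K$, while $f_i(w)\le\nu$. So the values of $f_i$ on $K$ fill an interval of length at least $\varepsilon/4$. The new constraint confines them to an interval of length $4\nu$.

Let $\omega$ be the width of $K$ in the direction of the gradient of $f_i$. Any section of $K$ by a level set of $f_i$, joined to a minimizer and a maximizer of $f_i$, spans two cones in $K$ whose heights add up to $\omega$. So the section has $(h-1)$-dimensional volume at most $h\,\mathrm{vol}(K)/\omega$. It follows that the constraint multiplies $\mathrm{vol}(K)$ by at most $16h\nu/\varepsilon\le\theta$. This can happen at most $3h$ times. ∎

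**Theorem 1.** *For every admissible $B$, Algorithm **LUP** probabilistically exactly learns unions over $B$. Its running time and its number of examples are at most*
$$k^{O(k)}\,N^{O(\log k)}\,\mathrm{poly}\bigl(1/\varepsilon,\log(1/\delta)\bigr).$$

*Proof.* A run makes at most $2k^2(m+1)|B|$ estimates, and all operators $T_0,T_1$ in it are filters. By Lemma 3, $(kN)^{O(\log k)}\varepsilon^{-4}\log(2/\delta)$ examples suffice to make all estimates of the truthful run accurate with probability at least $1-\delta/2$. In that event, by Claim 2, its advice is a prefix of one of the strings tried in Step (1). The runs share their examples and random choices, so one of them coincides with the truthful run. By Claim 1, $P$ is then a candidate. The number of runs is $k\cdot4^{k(d+3)}=k^{O(k)}$.

Now consider Step (6). We have
$$\Phi(C)+\langle F,F\rangle=\min_v\,\langle F_v-F,F_v-F\rangle .$$
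This is $0$ for $C=P$. For $C\ne P$, the function $F_v-F$ involves at most $2k$ patterns and has a coefficient of absolute value at least $\varepsilon$. Proposition 1 and the Cauchy–Schwarz inequality give
$$\langle F_v-F,F_v-F\rangle\ge\frac{\|F_v-F\|^2}{2n+1}\ge\Delta .$$
So estimates with accuracy $\Delta/4$ select $P$.

To obtain them, compute the numbers $\langle L_\pi,L_{\pi'}\rangle$ exactly by dynamic programming on product automata. Estimate each $\langle L_\pi,F\rangle$ within $\Delta/(8kW)$ by averaging $u\,L_\pi(\sigma)$ over the initial sampler for $F$, with total failure probability at most $\delta/2$. The resulting quadratic function of $v$ is within $\Delta/4$ of the true one on the whole box. It is strictly convex by Proposition 1, so its minimum is found by solving a linear system for each of the at most $3^k$ faces of the box. Since $1/\Delta=k^{O(k)}N^{O(\log k)}\varepsilon^{-2}$, the stated bound follows. ∎

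## 4 Unbounded Unions

We now remove the factor $k^{O(k)}$ in two cases. The first includes unions whose patterns all have the same known weight.

**Theorem 2.** *Let $B$ be admissible. Unions over $B$ whose weights are integer multiples of $\varepsilon$ are probabilistically exactly learnable in time $(kN)^{O(\log k)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*Proof.* Suppose some patterns and their exact weights are known, and let $G$ be $F$ minus their contribution. For any filter $T$, Lemma 3 and linearity let us estimate $\mathrm{mass}(TG)$ within $\varepsilon/4$. A sum $\sum_{\pi\in S}w_\pi L_\pi$ has mass $0$ or at least $3\varepsilon/4$. So we can decide whether any pattern remains, and at each step of a search we can decide whether $S_0$ and $S_1$ are empty.

Search as in Steps (3)–(5), with these decisions in place of $K$ and the advice. At a split, explore both sides, and abandon any branch that splits more than $d$ times. There are at most $2^d$ branches, and the ideal search is one of them. So some branch ends with a pattern $\rho$ and a filter $T$ such that $TG=w_\rho L_\rho$.

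Compute $\mathrm{mass}(L_\rho)$ exactly and divide the estimate of $\mathrm{mass}(TG)$ by it. This gives $w_\rho$ within $\varepsilon/3$, and rounding gives it exactly. At most $k$ rounds are needed. A union bound over the $\mathrm{poly}(k,N)$ estimates completes the proof. ∎

The second case is $B=\Sigma$ with arbitrary weights. A pattern is now a word, and $L_\pi$ is the set of its supersequences. By Higman's lemma [9], every non-empty language closed under inserting letters is a finite union of such languages.

Let $\mathrm{next}_\pi(\tau)$ be the letter of $\pi$ that follows the longest prefix of $\pi$ which is a subsequence of $\tau$. It is undefined if $\tau\in L_\pi$. For $\sigma\in\Sigma^n$ define a $0/1$-vector $e_\pi(\sigma)$ with coordinates
$$e_\pi(\sigma)_{t,a}=[\mathrm{next}_\pi(\sigma_{\le t})=a]\qquad(0\le t\le n,\ a\in\Sigma).$$

What is special about $c=1$ is that, for *every* string $\tau$, the function $L_\pi^\tau$ is the language of the unmatched suffix of $\pi$. So Lemma 2 gives, for $|\sigma|\ge t$,
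$$(\Pi_{\Sigma^t,a}L_\pi)(\sigma)=[\mathrm{next}_\pi(\sigma_{\le t})=a]\cdot L_\pi(\sigma).$$
Moreover, $\Pi_{\Sigma^t,a}$ commutes with multiplication by any function of the first $t$ letters. For a set $J$ of at most $d+1$ coordinates, let $T_J$ be the filter that applies the operators $\Pi_{\Sigma^t,a}$, $(t,a)\in J$, in order of non-decreasing $t$. Then
$$(T_JF)(\sigma)=\sum_{\pi\in P}w_\pi L_\pi(\sigma)\prod_{(t,a)\in J}e_\pi(\sigma)_{t,a}\qquad(\sigma\in\Sigma^n). \tag{4}$$

Thus the positions of an example provide common coordinates for all patterns, and polynomials of low degree in these coordinates are accessible. The next lemma is a version of the partial identification method of [19].

**Lemma 4.** *Let $V$ be a set of at most $k$ vectors over $\{0,1\}$ with $|V|<2^{r+1}$, and let $e\in V$. There is a multilinear polynomial of degree at most $r$ that is $1$ at $e$ and $0$ on $V\setminus\{e\}$, and whose coefficients have absolute sum at most $(2k)^r$. It can be computed in time $(2k)^r$ times a polynomial in the input size.*

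*Proof.* We use induction on $r$. For $r=0$ take the constant $1$. For $r>0$, call $v\in V$ *exposed* if there is a coordinate $i$ such that at most half of the vectors in $V$ agree with $v$ at $i$. Of two distinct vectors, at least one is exposed.

For an exposed $v$, take the polynomial for $v$ within the set of vectors that agree with it at $i$. Multiply it by the variable $Y_i$ if $v_i=1$, and by $1-Y_i$ otherwise. The result $U_v$ isolates $v$ in $V$, and its coefficients have absolute sum at most $2(2k)^{r-1}$.

If $e$ is not exposed, then all other vectors are, and we take $1-\sum_{v\ne e}U_v$. Its coefficients have absolute sum at most $1+2(k-1)(2k)^{r-1}\le(2k)^r$. Finally replace each power $Y_i^l$ by $Y_i$. The same recursion gives the time bound. ∎

The algorithm below grows the prefix tree of $P$. It keeps a set $D$ of finished patterns and a prefix-free set $A$ of active prefixes.

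**Algorithm *LSI*** (Learner for Shuffle Ideals). Start with $A=\{\lambda\}$ and $D=\emptyset$. While $A\ne\emptyset$, perform Steps (1)–(3). Then output $D$.

(1) For $\sigma\in\Sigma^n$, let $t(\sigma)$ be the least $t$, if there is one, such that some member of $A$ is a subsequence of $\sigma_{\le t}$. For $\rho\in A$, let $E_\rho$ be the set of $\sigma\in\Sigma^n$ for which $t(\sigma)$ exists and $\rho$ is a subsequence of $\sigma_{\le t(\sigma)}$. Estimate each $\mathrm{mass}(E_\rho)$ within $1/(8k)$ using uniformly random strings. Choose a $\rho$ with the largest estimate.

(2) Estimate the following numbers within $\varepsilon/(16k)$:
$$\Psi_a=\sum_{\pi\in P\text{ with prefix }\rho a}w_\pi\,\mathrm{mass}(E_\rho\cap L_\pi)\quad(a\in\Sigma),\qquad
\Psi_{\mathrm{end}}=\sum_{\pi\in P\cap\{\rho\}}w_\pi\,\mathrm{mass}(E_\rho\cap L_\pi).$$

(3) Remove $\rho$ from $A$. Add $\rho a$ to $A$ if the estimate of $\Psi_a$ exceeds $\varepsilon/(8k)$. Add $\rho$ to $D$ if the estimate of $\Psi_{\mathrm{end}}$ does.

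`End`

The loop invariant has three parts. First, $D\subseteq P$. Second, $A$ is a prefix-free set of prefixes of members of $P$. Third, a member of $P$ has a prefix in $A$ exactly if it is not in $D$. These imply $|A|+|D|\le k$.

**Claim 3.** *If the invariant holds, Step (2) can be carried out with failure probability $\delta'$ in time $(kN)^{O(\log k)}\mathrm{poly}(1/\varepsilon,\log(1/\delta'))$.*

*Proof.* Fix $\sigma\in E_\rho$ and put $t=t(\sigma)$. For any word $\pi$, let $\bar e_\pi$ be the restriction of $e_\pi(\sigma)$ to the coordinates $(t',a)$ with $t'<t$.

No member of $A$ is completely matched before time $t$. So if $\pi\in P$ has the prefix $\rho'\in A$, then $\bar e_\pi=\bar e_{\rho'}$. Hence all vectors $\bar e_\pi$ with $\pi\in P$ lie in the set $V=\{\bar e_{\rho'}:\rho'\in A\cup D\}$, which the learner can compute.

Suppose $\bar e_{\rho'}=\bar e_\rho$ for some $\rho'\in A\cup D$. Then the greedy matchings of $\rho'$ and $\rho$ use the same positions of $\sigma_{\le t}$. So $\rho$ is a prefix of $\rho'$, and the invariant forces $\rho'=\rho$.

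Lemma 4 with $r=d$ therefore yields a polynomial $U_\sigma$ such that
$$U_\sigma(e_\pi(\sigma))=[\rho\text{ is a prefix of }\pi]\qquad\text{for all }\pi\in P.$$
A pattern with prefix $\rho$ has matched exactly $\rho$ at time $t$. So at the vector $e_\pi(\sigma)$, the polynomial $U_\sigma Y_{t,a}$ equals $[\rho a\text{ is a prefix of }\pi]$, and the polynomial $U_\sigma\cdot(1-\sum_aY_{t,a})$ equals $[\pi=\rho]$.

Let $g_J(\sigma)$ be the coefficient of the monomial indexed by $J$ in one of these polynomials, and put $g_J(\sigma)=0$ for $\sigma\notin E_\rho$. By (4), the corresponding number $\Psi$ is
$$\sum_{|J|\le d+1}\mathrm{mass}(g_J\cdot T_JF).$$
There are at most $(q(n+1)+1)^{d+1}$ terms, and $|g_J|\le(q+1)(2k)^d$. Each term is estimated by averaging $u\,g_J(\sigma)$ over the sampler for $T_JF$. ∎

**Theorem 3.** *Algorithm **LSI** probabilistically exactly learns unions of languages from $\mathrm{REGPAT}_1$ with arbitrary weights in time $(km|\Sigma|)^{O(\log k)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

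*Proof.* The invariant holds initially. Assume that it holds before an iteration and that the estimates of this iteration are accurate. By Lemma 1, the sets $E_\rho$ together cover at least $7/8$ of $\Sigma^n$. The chosen set therefore has mass at least $7/(8k)-2/(8k)>1/(2k)$. Using Lemma 1 again, $\mathrm{mass}(E_\rho\cap L_\pi)\ge1/(4k)$ for every $\pi\in P$.

So each sum in Step (2) is either empty or at least $\varepsilon/(4k)$. Step (3) finds exactly the continuations of $\rho$ in $P$ and decides correctly whether $\rho\in P$. This preserves the invariant.

Each prefix of a member of $P$ is treated once. After at most $km+1$ iterations we have $A=\emptyset$ and $D=P$. The theorem follows from Claim 3 and a union bound. ∎

## 5 A Lower Bound

We finally show that the exponent has to grow like $\log k$. Let $0,1$ be letters with $0^c,1^c\in B$. Let $\omega$ be a uniformly random infinite string, and let $t_\pi$ be the length of its shortest prefix in $L_\pi$. A suitable continuation makes greedy matching forget its first block. The proof uses the waiting time martingale of Li [13].

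**Lemma 5.** *There is a constant $C_0$, depending only on $q$ and $c$, such that for every $s\geq1$ some pattern $\rho$ with $s$ blocks from $\{0^c,1^c\}$ satisfies*
$$\Pr(t_{0^c\rho}\ne t_{1^c\rho})\le C_0/\sqrt s .$$

*Proof.* Choose the blocks of $\rho$ independently and uniformly, and fix $\alpha\in\{0^c,1^c\}$. It suffices to show that $\Pr(t_{\alpha\rho}\ne t_\rho)\le C_0/(2\sqrt s)$ over the choice of both $\rho$ and $\omega$. The lemma then follows by a union bound over $\alpha$ and by averaging over $\rho$.

Run two greedy matchers for $\alpha\rho$ on $\omega$. The *follower* starts at the beginning, and the *leader* starts with $\alpha$ already matched. The state of a matcher is $(j,i)$, where $j$ blocks are complete and $i<c$ letters of the current block are matched. The leader's state is always at least the follower's in lexicographic order. Once the states agree, they stay equal.

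Put $\varphi(i)=q+q^2+\cdots+q^i$ and $\phi=\varphi(c)$. Give the state $(j,i)$ the score $j\phi+\varphi(i)$, which is strictly increasing in the state. In one step the score rises by $q^{i+1}$ with probability $1/q$ and otherwise falls by $\varphi(i)$. Its expected change is $q^i-(q^i-1)=1$ in every state. Hence the leader's score minus the follower's score is a non-negative martingale $M_t$. It starts at $\phi$, changes by at most $2\phi$ per step, and is $0$ exactly when the states agree.

Reveal each block of $\rho$ only when the leader first compares a letter with it. Call a time $t$ *fresh* if $M_t>0$ and the leader's current block is not yet revealed. At a fresh time the follower is working on an earlier block $a^c$. With probability $1/(2q)$, the new block differs from $a^c$ and the next letter is $a$. In this event $M$ drops by at least $1$. So at fresh times the conditional variance of the step is at least $1/(2q)$.

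Stop at the first time $\vartheta$ at which $M=0$, or $M\ge\sqrt s$, or the leader has finished. This time is finite almost surely, and the stopped martingale is bounded by $\sqrt s+2\phi$. So $\mathbf EM_\vartheta=\phi$ and $\Pr(M_\vartheta\ge\sqrt s)\le\phi/\sqrt s$. The expected number of fresh times before $\vartheta$ is at most
$$2q\,\mathbf EM_\vartheta^2\le2q\phi(\sqrt s+2\phi).$$
If $0<M_\vartheta<\sqrt s$, the leader has finished and there have been $s$ fresh times. By Markov's inequality,
$$\Pr(M_\vartheta>0)\le\frac{\phi}{\sqrt s}+\frac{2q\phi(\sqrt s+2\phi)}{s}.$$
If $M_\vartheta=0$, then $t_{\alpha\rho}=t_\rho$. ∎

**Theorem 4.** *There is a constant $C$, depending only on $q$ and $c$, with the following property. Let $r=\lfloor\log_2k\rfloor+1$ and $m\ge4r$. Every learner that probabilistically exactly learns $(k,m,1/k)$-unions over $B$ with $\delta=1/3$ needs, in the worst case, at least*
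$$\frac16\Bigl(\frac{m}{Cr}\Bigr)^{r/2}$$
*examples. This holds even if the patterns have equal numbers of blocks and equal known weights.*

*Proof.* Let $s=\lfloor m/r\rfloor-1\ge m/(2r)$. Take $\rho$ from Lemma 5 and put $p=C_0/\sqrt s$. For $\beta\in\{0,1\}^r$ let
$$\pi_\beta=\beta_1^c\,\rho\;\beta_2^c\,\rho\cdots\beta_r^c\,\rho .$$
This pattern has $r(s+1)\le m$ blocks. Let $P_0$ and $P_1$ consist of the $\pi_\beta$ with $\beta$ of even and of odd parity, respectively. Each set has $2^{r-1}\le k$ patterns. Give every pattern the weight $2^{1-r}$, and let $F_0,F_1$ be the resulting functions. The two unions are different languages, since their shortest strings are different.

Let $\Gamma=X_{0^c\rho}-X_{1^c\rho}$, the difference of two characteristic functions. Then
$$\sum_\tau q^{-|\tau|}|\Gamma(\tau)|=2\Pr(t_{0^c\rho}\ne t_{1^c\rho})\le2p .$$
By (1), a string is in $L_{\pi_\beta}$ exactly if it has a factorization $\tau_1\cdots\tau_r\eta$ with $\tau_i\in X_{\beta_i^c\rho}$ for all $i$, and this factorization is unique. Hence
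$$F_0(\sigma)-F_1(\sigma)=2^{1-r}\sum_{\sigma=\tau_1\cdots\tau_r\eta}\Gamma(\tau_1)\cdots\Gamma(\tau_r).$$
For every length $\ell$ it follows that
$$q^{-\ell}\sum_{|\sigma|=\ell}|F_0(\sigma)-F_1(\sigma)|\le2^{1-r}(2p)^r=2p^r .$$

Divide by $pol(\ell)$ and sum over $\ell$. The probabilities of all strings differ by at most $2p^r$ in total, and hence so do the probabilities of the pause symbol. The two distributions of a single example thus have total variation distance at most $2p^r$.

A learner that is correct on both unions with probability $2/3$ distinguishes them with advantage $1/3$. It therefore needs at least $p^{-r}/6$ examples, and the theorem holds with $C=2C_0^2$. ∎

## 6 Conclusion

By Theorem 1, unions of a fixed number $k$ of languages from $\mathrm{REGPAT}_c$ can be learned exactly from random positive examples in polynomial time. Together with Theorem 4, it shows that the best exponent of $m$ is $\Theta(\log k)$, for the number of examples as well as for the time. Theorems 2 and 3 give quasi-polynomial learners when $k$ is unbounded.

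We do not know whether the factor $k^{O(k)}$ can be removed when $c\ge2$ and the weights are arbitrary. Equation (4) fails there, because a block may straddle the position at which the operator is applied. Our treatment of blocks of different lengths needs a letter that the patterns avoid. The operators compare examples of different lengths, so they do not cover the unknown length distributions that [6] permits for a single pattern. Finally, when all strings of one length in the union are equally likely, exact learning needs exponentially many examples, but approximate learning in polynomial time for fixed $k$ may still be possible.
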